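\documentclass{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf Privacy of State-Decomposition Average Consensus via Flow Conservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State decomposition, introduced by Wang, lets a connected undirected network compute the exact average of its initial values while each node transmits only one of two sub-states. The existing privacy proof writes down alternative coupling weights, which must then be substituted into the dynamics. In this paper, we give a one-paragraph proof in which no weight is computed. We describe the first iteration by the amounts that flow over the links. A change of initial value is then undone by sending the difference along a path of three links. The argument covers colluding honest-but-curious nodes and eavesdroppers together, and shows that all real numbers but at most two remain possible values for the target node. It requires a non-colluding neighbor whose initial weight with the target is unknown to the adversary, and whose first transmitted value differs from that of the target. The last condition holds with probability one under independent continuous initialization. The original proof also uses it, and we show that it cannot be dropped.
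\end{abstract}

\section{Introduction}

Average consensus allows the nodes of a network to agree on the mean of their data by talking only to their neighbors, and it is a standard component of distributed estimation, control, and optimization \cite{OFM}. In its usual form, however, the first message of a node is its private value. Anyone who receives or intercepts that message learns the value.

Several remedies are available. Differentially private algorithms add noise and accept an error in the limit \cite{HMD,NTC}. Correlated noise can be arranged to cancel, so that the limit is exact \cite{MH,MM}. Homomorphic encryption conceals the exchanged states at the price of extra computation \cite{RGW}. Another option is to let neighbors exchange masks that sum to zero over the network \cite{AKL,GKC,XL}.

Wang \cite{Wang} proposed instead to split each state into a visible and a hidden sub-state, and to allow arbitrary real coupling weights in the first iteration. The main theorem of \cite{Wang} (Theorem 2 there) says that, apart from a negligible set of random initializations, one non-colluding neighbor prevents an honest-but-curious adversary from estimating a node's value with any guaranteed accuracy. Its proof displays a second execution, with three weights given by rational formulas, and leaves the reader to check that the adversary observes the same data. To our knowledge, no simpler proof has been given. The analysis of a later push-sum variant also proceeds by explicit weights and substitution \cite{Chen}.

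In this paper, we prove the theorem without the formulas and without the substitution. The update is bilinear in weights and states, but it is linear in flows and states. Moreover, in the first iteration a link whose ends hold different values can carry any flow. What remains is the fact that a constant flow along a path affects only the two ends of the path. The same argument gives the eavesdropper theorem of \cite{Wang}. For completeness we also prove the convergence theorem, although the privacy proofs do not use it. None of our proofs relies on a cited result.

Two ingredients come from earlier work. The plan of changing two neighboring values in opposite directions and making the executions merge after one iteration is due to Wang, and our second execution is the same as the one in \cite{Wang}. Antisymmetric quantities on edges underlie the masking protocols of Abbe, Khandani, and Lo \cite{AKL} and of Gupta, Katz, and Chopra \cite{GKC}. Our contribution is to observe that the first iteration of state decomposition has this structure, and that this makes the calculation unnecessary.

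\section{Background}

\subsection{Average Consensus}

Consider a graph $G$ on nodes $1,\dots,M$, where $M\geq 2$. Node $p$ has a set of neighbors $N_p$ and a private initial value $x_p[0]\in\mathbb{R}$. We write $\Delta=\max_p|N_p|$. The nodes wish to compute
\[
x^*=\frac1M\sum_{p=1}^M x_p[0].
\]

\begin{assumption}
The graph $G$ is undirected and connected, and the step size satisfies $0<\varepsilon\leq\frac{1}{\Delta+1}$.
\end{assumption}

The protocol of \cite{Wang} has two parts.

\emph{Decomposition Mechanism:} Node $p$ draws a real \emph{visible} sub-state $x_p^\alpha[0]$ at random and sets its \emph{hidden} sub-state to $x_p^\beta[0]=2x_p[0]-x_p^\alpha[0]$. Only visible sub-states are transmitted. The update is
\begin{equation}\label{eq:dyn}
\begin{aligned}
x_p^\alpha[k+1]&=x_p^\alpha[k]+\varepsilon\sum_{q\in N_p}a_{pq}[k]\big(x_q^\alpha[k]-x_p^\alpha[k]\big)\\
&\quad+\varepsilon a_{p,\alpha\beta}[k]\big(x_p^\beta[k]-x_p^\alpha[k]\big),\\
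x_p^\beta[k+1]&=x_p^\beta[k]+\varepsilon a_{p,\alpha\beta}[k]\big(x_p^\alpha[k]-x_p^\beta[k]\big).
\end{aligned}
\end{equation}

\emph{Weight Mechanism:} The edge weights $a_{pq}[k]=a_{qp}[k]$ and the internal weights $a_{p,\alpha\beta}[k]$ are arbitrary real numbers when $k=0$. When $k\geq1$ they lie in $[\eta,1)$, for a fixed $\eta\in(0,1)$.

An \emph{execution} is any choice of initial sub-states and weights allowed by these mechanisms, together with the resulting trajectory. When we say ``with probability one,'' the initial values are fixed and the $x_p^\alpha[0]$ are drawn independently from distributions with densities.

\subsection{Attack Model}

We use the two adversaries of \cite{Wang}. Both may know $G$, $\varepsilon$, and $\eta$. The information that an adversary collects over all $k\geq0$ is called its \emph{view}.

\emph{An honest-but-curious node} obeys the protocol. It sees its own initial value, sub-states, and internal weights, the weights of its incident edges, and the visible sub-states of its neighbors. Colluding nodes pool their views.

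\emph{An eavesdropper} sees all visible sub-states and some of the edge weights. It does not see hidden sub-states or internal weights, which never leave their nodes.

\section{Analysis of the Privacy-Preserving Approach}

Our analysis rests on rewriting (\ref{eq:dyn}) in terms of flows.

\emph{Flow Description:} Form a connected graph with the $2M$ vertices $p^\alpha$ and $p^\beta$. Link $p^\alpha$ to $p^\beta$ and to each $q^\alpha$ with $q\in N_p$. Let $y_r[k]$ be the sub-state at vertex $r$, and let $c_{rs}[k]$ be the weight of the link $\{r,s\}$. The \emph{flow} from $r$ to $s$ is
\begin{equation}\label{eq:flow}
f_{r\to s}[k]=\varepsilon c_{rs}[k]\big(y_r[k]-y_s[k]\big)=-f_{s\to r}[k].
\end{equation}
Then (\ref{eq:dyn}) says that each vertex loses what flows out of it:
\begin{equation}\label{eq:balance}
y_r[k+1]=y_r[k]-\sum_{s\text{ linked to }r}f_{r\to s}[k].
\end{equation}
Since the weights at $k=0$ are unrestricted, (\ref{eq:flow}) shows:

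\begin{itemize}
\item[(F)] \emph{At $k=0$, a link whose ends hold different values can be given any real flow by choosing its weight.}
\end{itemize}

We treat convergence first and privacy second, numbering the theorems as in \cite{Wang}. A reader interested only in privacy can go directly to Definition~\ref{def:privacy}.

\begin{theorem}\label{th:conv}
Under Assumption 1, in every execution all sub-states converge to $x^*$ at a geometric rate.
\end{theorem}

\noindent\textit{Proof}: By (\ref{eq:flow}) and (\ref{eq:balance}), the sum of all sub-states stays equal to $2Mx^*$. Hence the entries of $e[k]=y[k]-x^*\mathbf{1}$ sum to zero. We have $e[k+1]=(I-\varepsilon L[k])e[k]$, where $L[k]$ is the symmetric Laplacian given by
\[
z^{\top}L[k]z=\sum_{\text{links }\{r,s\}}c_{rs}[k](z_r-z_s)^2 .
\]

Let $k\geq1$, and let $z$ be a unit vector with zero sum. Its largest and smallest entries differ by at least $(2M)^{-1/2}$, and their vertices are joined by a path of fewer than $2M$ links. The Cauchy--Schwarz inequality on that path gives $z^\top L[k]z\geq\eta/(4M^2)$.

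For an upper bound, use $(u-v)^2\leq2u^2+2v^2$ on links between nodes. On internal links use $(u-v)^2\leq\frac32u^2+3v^2$, with $u$ the entry at the visible end. Since $\Delta\geq1$, this gives $z^\top L[k]z\leq2\Delta+\frac32$.

On the invariant subspace of zero-sum vectors, the eigenvalues of the symmetric matrix $I-\varepsilon L[k]$ therefore lie in
\[
\Big[-1+\frac{1}{2\Delta+2},\ 1-\frac{\varepsilon\eta}{4M^2}\Big].
\]
Thus $\|e[k+1]\|\leq\rho\|e[k]\|$ for all $k\geq 1$, with $\rho<1$ independent of $k$. \hfill$\blacksquare$

\begin{remark}
This is the standard spectral argument (cf.\ \cite{OFM,XB}). In \cite{Wang}, convergence is obtained by citing \cite{NOP}. The direct argument needs no uniform positive lower bound on the diagonal of $I-\varepsilon L[k]$, which the Weight Mechanism does not supply when $\varepsilon=\frac1{\Delta+1}$.
\end{remark}

We now turn to privacy.

\begin{definition}\label{def:privacy}
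Given an execution and an adversary, a number $t$ is a \emph{possible value} for node $j$ if some execution in which node $j$ has initial value $t$ gives the adversary the same view. The adversary \emph{cannot infer $x_j[0]$ with any guaranteed accuracy} if the set of possible values is unbounded.
\end{definition}

Indeed, an estimate depends only on the view, so in that case no finite error bound holds for all executions with that view. This is the notion of \cite[Definition 1]{Wang}, formalized as in \cite[Definition 4]{Chen}. We prove more than unboundedness.

\begin{theorem}\label{th:main}
Under Assumption 1, let $j$ and $m$ be neighbors, and let the adversary be any set of colluding honest-but-curious nodes containing neither of them. Suppose that $x_j^\alpha[0]\neq x_m^\alpha[0]$, which holds with probability one. Then every real $t$ with
\begin{equation}\label{eq:t}
t\neq x_j^\alpha[0]\quad\text{and}\quad x_j[0]+x_m[0]-t\neq x_m^\alpha[0]
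\end{equation}
is a possible value for node $j$. In particular, the adversary cannot infer $x_j[0]$ with any guaranteed accuracy.
\end{theorem}

\noindent\textit{Proof}: Add $d=2(t-x_j[0])$ to $x_j^\beta[0]$ and subtract it from $x_m^\beta[0]$, so that the initial values of $j$ and $m$ become $t$ and $x_j[0]+x_m[0]-t$. By (\ref{eq:t}), neither node now has two equal sub-states, so each link of the path
\[
j^\beta\longrightarrow j^\alpha\longrightarrow m^\alpha\longrightarrow m^\beta
\]
has different values at its ends. Using (F), let each of these three links carry its original flow plus $d$ at $k=0$, and keep all other weights. No other link touches $j^\beta$ or $m^\beta$, so no other flow changes at $k=0$. The extra flow takes $d$ from $j^\beta$, passes through $j^\alpha$ and $m^\alpha$, and returns $d$ to $m^\beta$. Hence every sub-state has its original value at $k=1$, and therefore at all later times. Among all sub-states and weights, only
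\begin{equation}\label{eq:five}
x_j^\beta[0],\quad x_m^\beta[0],\quad a_{j,\alpha\beta}[0],\quad a_{jm}[0],\quad a_{m,\alpha\beta}[0]
\end{equation}
can have changed, and no node other than $j$ and $m$ sees any of them. \hfill$\blacksquare$

\begin{remark}
Theorem~\ref{th:main} covers every case covered by the proof in \cite{Wang}. The case $x_j^\alpha[0]=x_m^\alpha[0]$ and the two cases excluded by (\ref{eq:t}) are exactly those in which a denominator in \cite[Eq.~(7)]{Wang} vanishes. They are set aside as negligible in \cite[Remark 3]{Wang}. For each $t$ fixed in advance, all three have probability zero. As in \cite{Wang}, the adversary may be adjacent to $j$ and to all its other neighbors.
\end{remark}

\begin{remark}
The condition $x_j^\alpha[0]\neq x_m^\alpha[0]$ cannot be dropped. Let $G$ be a triangle on $i,j,m$, with adversary $i$, and suppose that $x_j^\alpha[0]=x_m^\alpha[0]$. We use a summation argument of the kind in \cite[Theorem 3]{Chen}. Summing (\ref{eq:balance}) over $r\in\{j^\alpha,j^\beta\}$ and over time, and applying Theorem~\ref{th:conv}, gives
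\[
2x_j[0]=2x^*+\sum_{k\geq0}f_{j^\alpha\to i^\alpha}[k]+\sum_{k\geq0}f_{j^\alpha\to m^\alpha}[k].
\]
The view of node $i$ determines $x^*$ and the first series. In the second series the term $k=0$ vanishes, so its sum has absolute value at most $\varepsilon\sum_{k\geq1}|x_j^\alpha[k]-x_m^\alpha[k]|$. This bound is determined by the view, and it is finite by Theorem~\ref{th:conv}. Node $i$ thus confines $x_j[0]$ to a bounded interval.
\end{remark}

The eavesdropper needs no new construction.

\begin{theorem}\label{th:eve}
Under Assumption 1, let $j$ and $m$ be neighbors such that the eavesdropper does not see $a_{jm}[0]$. Suppose that $x_j^\alpha[0]\neq x_m^\alpha[0]$, which holds with probability one. Then every $t$ satisfying (\ref{eq:t}) is a possible value for node $j$, so the eavesdropper cannot infer $x_j[0]$ with any guaranteed accuracy. This remains true if it colludes with all nodes other than $j$ and $m$.
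\end{theorem}

\noindent\textit{Proof}: The execution constructed for Theorem~\ref{th:main} changes no sub-state or weight outside (\ref{eq:five}). Neither the eavesdropper nor those nodes see any quantity in (\ref{eq:five}). \hfill$\blacksquare$

\begin{remark}
Because flows add, larger groups are handled in the same way. Let $H$ be a set of non-colluding nodes, connected by edges whose initial weights the adversary does not see and whose ends have different initial visible sub-states. Take any values $t_p\neq x_p^\alpha[0]$, $p\in H$, with $\sum_{p\in H}t_p=\sum_{p\in H}x_p[0]$. Add $d_p=2(t_p-x_p[0])$ to each $x_p^\beta[0]$. Fix $m\in H$ and, for each other $p\in H$, route an extra flow $d_p$ from $p^\beta$ to $m^\beta$ along those edges. By (F), the total flows can be realized. The vertex $m^\beta$ receives an extra $\sum_{p\in H\setminus\{m\}}d_p=-d_m$, so the executions again merge at $k=1$. Thus the values $t_p$ are jointly consistent with the view. This is a non-probabilistic counterpart of the guarantee proved for a different protocol in \cite{GKC}.
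\end{remark}

\begin{remark}
For vector states with separate weights in each coordinate, as in \cite[Remark 5]{Wang}, the three theorems apply coordinate by coordinate.
\end{remark}

\section{Numerical Example and Comparison with Existing Proofs}

We illustrate the proof on a triangle with $\varepsilon=\frac13$, target $j=1$, neighbor $m=2$, and adversary $3$. Let the initial values be $(1,2,3)$, let the visible sub-states start at $(4,1,7)$, and let every weight at $k=0$ be $6$. Condition (\ref{eq:t}) excludes $t=4$ and $t=2$. Take $t=5$, so that $d=8$.

Table~\ref{tab:ex} lists both executions along the path $1^\beta\to1^\alpha\to2^\alpha\to2^\beta$. In both, $3^\alpha$ sends $6$ to $1^\alpha$ and $12$ to $2^\alpha$. The three weights change by $-12$, $8$, and $-4$, whereas every flow on the path changes by $8$.

\begin{table}[h]
\centering
\caption{Two executions that node 3 cannot distinguish}
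\label{tab:ex}
\begin{tabular}{lcc}
\hline
 & $x_1[0]=1$ & $x_1[0]=5$\\
\hline
Sub-states at $k=0$ & $(-2,4,1,3)$ & $(6,4,1,-5)$\\
Weights at $k=0$ & $(6,6,6)$ & $(-6,14,2)$\\
Flows at $k=0$ & $(-12,6,-4)$ & $(-4,14,4)$\\
Sub-states at $k=1$ & $(10,-8,23,-1)$ & $(10,-8,23,-1)$\\
\hline
\end{tabular}
\end{table}

The proof in \cite{Wang} works with the weights. It supplies three quotients involving the old and new sub-states, and completing it means substituting them into the four update equations of nodes $j$ and $m$. Our proof works with the flows. Property (F) replaces the quotients, and conservation along a path replaces the four substitutions.

Solving (\ref{eq:flow}) for our three weights recovers \cite[Eq.~(7)]{Wang}. This is unavoidable when only the quantities (\ref{eq:five}) may change. The value $t$ and the conserved total fix the two hidden sub-states, and the values at $k=1$ then fix the flows one after another along the path. The simplification therefore lies in showing that this execution exists and works.

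Proofs for related protocols use other tools. The push-sum analysis in \cite[Theorem 2]{Chen} gives explicit weights and verifies them by substitution in two cases. The edge-perturbation analysis in \cite[Lemma 3]{XL} verifies explicit perturbations by a block-matrix computation. The analysis in \cite{GKC} uses the rank of the incidence matrix and obtains identically distributed views. That guarantee is stronger than Definition~\ref{def:privacy}, but it concerns uniform masks modulo an integer, and we do not claim it for state decomposition.

\section{Conclusions}

In this paper, we gave a short proof of Wang's privacy theorem for state-decomposition average consensus. An amount moved between the hidden sub-states of two neighbors can be sent back along three links in the first iteration, leaving every message unchanged. This works for all target values but at most two, provided that the two neighbors transmit different first values. It protects the target against other nodes and eavesdroppers alike, as long as neither neighbor colludes and their initial edge weight stays secret.

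\end{document}
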